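# Cache-Aided Matrix Multiplication Retrieval: Sharper Bounds for Fat and Tall Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server holds $N$ matrices of dimension $s\times r$ over a large finite field. Each of $K$ users has a cache whose size is a fraction $\mu$ of the library, and requests the product of two of the matrices. Wan, Sun, Ji, Tuninetti and Caire proved that their row-partition scheme is optimal within a factor of $2$ when the placement is uncoded, $a:=r/s\ge1$ and $N\ge2K$. This paper strengthens that result in three ways. Under the same assumptions, the factor is reduced to $3a/(3a-1)\le3/2$, and the scheme is exactly optimal for $\mu\ge1-1/K$. For tall matrices and uncoded placement, the optimal load tends to $1/\mu^2-1$ when $\mu>0$ is fixed, $a\to0$ and $\min(K,N)\to\infty$, so the column-partition scheme is optimal in this limit. Finally, for $a\ge1$, a new scheme is optimal within a factor of $6$ among all placements, for every $K$, $N$ and cache size.

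## I. Introduction

Content stored at the users before their requests are known can reduce the traffic on a broadcast link. Maddah-Ali and Niesen (MAN) [1] showed that, if every user stores a fraction $\mu$ of the library, any number of file requests can be served by transmitting at most $1/\mu-1$ files. With at least as many files as users, their scheme is optimal under uncoded placement [2], [3]. For general placement, the optimal load is known within a factor of $2.00884$ [4].

Users often need a function of the data, such as the correlations between two sets of vectors. Wan, Sun, Ji, Tuninetti and Caire [5] therefore studied requests for the product of two library matrices, and designed schemes that split the matrices by rows or by columns. Their optimality result [5, Theorem 6] places the row-partition scheme within a factor of $2$ of the optimum under three assumptions: uncoded placement, fat matrices ($a\ge1$), and $N\ge2K$. They left open the derivation of a non-trivial converse for $a<1$. We know of no later improvement for this model.

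### A. Main Contributions

- For uncoded placement and $N\ge2K$, we prove a converse for every $a$. The gap of the row-partition scheme is at most $3a/(3a-1)$ for $a\ge1$, and at most $3/(2a)$ for $a\le1$. The scheme is exactly optimal if $a\ge1$ and $\mu\ge1-1/K$.
- For uncoded placement and sufficiently small $a$, we show that the load is governed by $\mu^2$ rather than $\mu$, whatever the delivery. This gives the exact limit of the optimal load as $a\to0$ and $\min(K,N)\to\infty$.
- For $a\ge1$, we remove the other two assumptions of [5, Theorem 6]. A new coded placement is optimal within a factor of $6$, and within $4.02N/(N-2)$ for $N\ge3$. The optimal load vanishes exactly when each cache holds at least $N-1/(2a)$ matrices.

### B. Paper Organization

Section II collects preliminary results and Section III describes the model. Section IV states and discusses the theorems, which are proved in Section V. Section VI concludes. Two supporting proofs are in the appendices.

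### C. Notation Convention

We write $[n]=\{1,\dots,n\}$ and $\langle\mathbf C,\mathbf D\rangle=\sum_{i,j}C_{ij}D_{ij}$. The sub-matrix of $\mathbf C$ with rows in $\mathcal I$ and columns in $\mathcal J$ is $\mathbf C[\mathcal I,\mathcal J]$. Entropies are in base $q$. Throughout,
$$\bar a=\max(a,1),\qquad \varphi(u)=2\bar au-u^2,\qquad \psi_b(x)=\frac{b-x}{x+1},\qquad D(J,x)=\sum_{k=1}^J(1-x)^k .$$
The function $\psi_b$ is convex and decreasing on $[0,\infty)$.

## II. Preliminary Results on Partially Cached Matrix Products

The first lemma bounds the entropy that remains in a product when an arbitrary pattern of entries of its factors is known. It is proved in Appendix A.

**Lemma 1.** Let $\mathbf A,\mathbf B$ be independent and uniform on $\mathbb F_q^{s\times r}$, with $a=r/s$ and $m=\min(r,s)$. Let $Z$ consist of their entries at a fixed set of positions, which omits a fraction $u$ of $\mathbf A$ and a fraction $u'$ of $\mathbf B$. Then
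$$H(\mathbf A^{\rm T}\mathbf B\mid Z)\ge(1-1/q)\,m^2\big(\bar a(u+u')-uu'\big).$$

We also use three elementary facts.

**(F1)** Fix $x$ out of $b$ users and order all $b$ users at random. Then
$$\sum_{k=1}^b\Pr[\text{the first $k$ users avoid the fixed set}]=\psi_b(x),$$
because each of the other $b-x$ users precedes the whole set with probability $1/(x+1)$.

**(F2)** Among integer-valued random variables with mean $t$, the expectation of a convex sequence is minimized by the one supported on $\{\lfloor t\rfloor,\lfloor t\rfloor+1\}$.

**(F3)** If $(i,i')$ is a uniform pair of distinct indices in $[N]$, then $\mathbb E[y_iy_{i'}]\le(\frac1N\sum_iy_i)^2$ for all real $y_1,\dots,y_N$.

## III. System Model

We use the $(K,N,a)$ problem of [5]. The library consists of independent uniform matrices $\mathbf W_1,\dots,\mathbf W_N\in\mathbb F_q^{s\times r}$, where $a=r/s$. Loads are measured in units of $\mathsf B=(2\bar a-1)m^2$ symbols, where $m=\min(r,s)$. Thus $\mathsf B=r^2$ for $a\le1$ and $\mathsf B=2rs-s^2$ for $a\ge1$.

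*Placement phase.* User $k\in[K]$ stores a function $Z_k$ of the library, of at most $Msr$ symbols. The placement is *uncoded* if $Z_k$ consists of the library entries at a fixed set of positions.

*Delivery phase.* User $k$ requests a product $\mathbf W_{d_{k,1}}^{\rm T}\mathbf W_{d_{k,2}}$, where $(d_{k,1},d_{k,2})\in[N]^2$. The server broadcasts an arbitrary function $X$ of the demands and the library, of at most $R\mathsf B$ symbols.

*Correctness.* For every demand vector and every realization of the library, user $k$ must recover its product from $X$, $Z_k$ and the demands.

*Objective.* Let $R^\star$ be the limit inferior of the least feasible $R$ as $\min(q,s)\to\infty$. Let $R_{\rm u}^\star$ be the same quantity under uncoded placement. Rounding of dimensions costs $o(s^2)$ symbols and is ignored.

Put
$$\mu=M/N,\qquad t=K\mu,\qquad\tau=\lfloor t\rfloor,\qquad\alpha=\tau+1-t,$$
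and let $R_{\rm MAN}=\alpha\psi_K(\tau)+(1-\alpha)\psi_K(\tau+1)$. Convexity, together with (F2) and (F1) applied to a binomial variable, gives
$$\psi_K(K\mu)\le R_{\rm MAN}\le D(K,\mu)\le(1-\mu)/\mu.\tag{1}$$

## IV. Main Results and Discussions

### A. Main Results

We first recall the two schemes of [5] that serve as upper bounds.

The *row-partition scheme* has uncoded placement. By [5, Theorem 3] with $\ell=K$, its load satisfies, for $\mu<1$,
$$\min(a,1)(2\bar a-1)R_{\rm row}\le\binom K{\tau+1}\varphi\!\left(\frac{\alpha}{\binom K\tau}\right)+\binom K{\tau+2}\varphi\!\left(\frac{1-\alpha}{\binom K{\tau+1}}\right)\le2\bar aR_{\rm MAN}.\tag{2}$$
For $a<1$, the expression in [5] contains $\varphi(\min\{1,u/a\})$, which we have bounded by $\varphi(u)/a$ using concavity.

The *column-partition scheme* has uncoded placement when $a\le1$. Its load [5, Theorem 4] can then be written as
$$R_{\rm col}=\mathbb E\,\psi_K(|\mathcal T\cap\mathcal T'|).\tag{3}$$
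Here $\mathcal T,\mathcal T'$ are independent subsets of $[K]$. Each is a uniform $\tau$-subset with probability $\alpha$, and a uniform $(\tau+1)$-subset otherwise.

For $a\ge1$ and $N\ge2K$, the converse in [5, Theorem 6] reads $R^\star_{\rm u}\ge\frac a{2a-1}R_{\rm MAN}$. Our first theorem is strictly stronger whenever $0<M<N$, and it also covers $a<1$.

**Theorem 1 (Uncoded placement, any shape).** Let $N\ge2K$ and $\theta=\min\{1-\mu,\frac{\tau+1}{2\tau+1}\}$. Then
$$R_{\rm u}^\star\ge\frac{2\bar a-\theta}{2\bar a-1}\,R_{\rm MAN}.\tag{4}$$
For every $M\in[0,N]$,
$$R_{\rm row}\le\frac{3a}{3a-1}R^\star_{\rm u}\quad\text{if }a\ge1,\qquad\quad R_{\rm row}\le\frac3{2a}R_{\rm u}^\star\quad\text{if }a\le1.\tag{5}$$
If $a\ge1$ and $\mu\ge1-1/K$, then
$$R_{\rm u}^\star=R_{\rm row}=\frac{(1-\mu)(2a-1+\mu)}{2a-1}.\tag{6}$$

For small $a$ and many users, (4) is of order $1/\mu$ while $R_{\rm col}$ is of order $1/\mu^2$. The next theorem shows that the second order is the correct one.

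**Theorem 2 (Uncoded placement, tall matrices).** Let $a\le1$. For every integer $b$ with $1\le b\le\min(K,N)/2$,
$$R^\star_{\rm u}\ge\Big(1-(16^{b+3}a)^{1/3}\Big)\frac{b(1-\mu^2)}{1+b\mu^2}.\tag{7}$$

**Corollary 1.** For fixed $\mu\in(0,1]$,
$$\lim_{a\to0,\ \min(K,N)\to\infty}R_{\rm u}^\star=\frac1{\mu^2}-1,\tag{8}$$
and the column-partition scheme attains this limit. Moreover, if $a\le1$ and $N\ge K\ge2$, then for every $M\in(0,N]$,
$$\Big(1-(4^{K+6}a)^{1/3}\Big)R_{\rm col}\le\min\left\{\frac{2K}{K-1},\ 1+\frac2{(K-1)\mu^2}\right\}R^\star_{\rm u}.\tag{9}$$

The corollary is proved in Appendix B. At the price of a large constant, which we have not optimized, the same method gives a bound for every $a\le1$.

**Theorem 3 (Uncoded placement, dependence on the shape).** For $a\le1$ and $N\ge2K$,
$$\frac{1-\mu}{1024}\min\left\{K,\frac1{\mu^2},\frac{\sqrt{\log_2(2/a)}}\mu\right\}\le R^\star_{\rm u}\le2(1-\mu)\min\left\{K,\frac1{\mu^2},\frac1{a\mu}\right\}.\tag{10}$$

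The two sides of (10) agree up to a constant whenever $\log_2(2/a)\ge\min(K\mu,1/\mu)^2$.

We now allow arbitrary placement and any number of files.

**Theorem 4 (Arbitrary placement, fat matrices).** Let $a\ge1$ and $M_0=N-\frac1{2a}$. Then $R^\star=0$ if and only if $M\ge M_0$. For $M<M_0$, the load
$$R_{\rm orth}=\frac a{2a-1}\min\Big\{M_0-M,\ 2D\big(\min(K,N),\,M/M_0\big)\Big\}$$
is achievable and satisfies $R_{\rm orth}\le NR^\star$. If $N\ge3$, it also satisfies $R_{\rm orth}\le\frac{4.02N}{N-2}R^\star$. In particular, $R_{\rm orth}\le6R^\star$ for all $K$ and $N$.

**Remark 1 (Coded placement is needed in Theorem 4).** Let $a\ge1$, $N\ge2$ and $M_0\le M<N$. Then $R^\star=0$, whereas Theorem 1 applied to one user gives $R^\star_{\rm u}>0$. Hence uncoded placement is not order optimal over the whole memory range.

**Remark 2 (Why Theorem 2 assumes uncoded placement).** Suppose that for some constant $c$ and infinitely many $p$, two $p\times p$ matrices can be multiplied over some finite field by a bilinear algorithm with at most $cp^2$ products. The algorithm also works over every extension field. As in coded computing [13], apply it to a $p\times p$ block partition of the library matrices.

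Let $j=\lfloor K\mu/(4c)\rfloor$ and take $p$ large. Distribute the block products among the $j$-subsets of users, at most $2cp^2/\binom Kj$ to each. For every product assigned to a subset and every library matrix, the members of the subset cache the two linear combinations of blocks that the product uses. This occupies a fraction at most $4cj/K\le\mu$ of the library. For $a\le1$, MAN delivery of the block products gives
$$R^\star\le2c\,\psi_K(j)\le8c^2/\mu .$$
Extending (8) to $R^\star$ would therefore prove that the rank of matrix multiplication over finite fields is superquadratic. We know of no such lower bound.

### B. High-level Strategies for Theorems 1 and 2

The converse of [5] gives one factor of each requested product to the user for free. Theorem 1 charges for both factors through Lemma 1, inside the usual argument that merges the caches of the first $k$ users [2], [3].

Merging caches loses too much for tall matrices. Suppose each user stores each column independently with probability $\mu$. The first $k$ users together miss a fraction $u_k=(1-\mu)^k$ of the columns, so the argument yields at most $\sum_k(2u_k-u_k^2)\le2/\mu$.

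The loss occurs when one user holds a column and another user holds a second column. The merged cache knows their inner product, although neither user does. We therefore keep the users separate and bound the probability that they all *guess* their products correctly. For small $a$, such an inner product turns out to be almost as hard to guess as a uniform symbol. What matters is then whether a single user holds both columns, which has probability $\mu^2$.

### C. Numerical Evaluations

The table compares the bounds on $R^\star_{\rm u}$ for $K=4$ and $N=20$, the parameters plotted in [5].

| $a$ | $M$ | [5, Theorem 6] | Converse (4) | Achievable, by (2) |
|---|---|---|---|---|
| 1 | 5 | 3/2 | 2 | 21/8 |
| 1 | 10 | 2/3 | 1 | 11/9 |
| 1 | 15 | 1/4 | 7/16 | 7/16 |
| 2 | 5 | 1 | 5/3 | 15/8 |
| 2 | 10 | 4/9 | 7/9 | 23/27 |
| 2 | 15 | 1/6 | 5/16 | 5/16 |

### D. Comparison to Existing Converse Techniques

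The proofs of Theorems 2 and 3 borrow from communication complexity. Babai, Hayes and Kimmel [7], building on [6], used Fourier analysis to prove lower bounds in the presence of a helper who sees all inputs. Our server plays that role. The character-sum estimate is Lindsey's lemma (see [8]). Reducing many overlapping views of a bilinear form to two views is a technique from lower bounds for branching programs [9]. Cai and Zhu [10] test a matrix product against a random matrix and exploit its rank, in a two-party setting.

The additional steps here are the treatment of low-rank characters under an arbitrary cache pattern, a recursion over the users that preserves the leading constant, and the selection of rows and users. Converses for matrix products have also been obtained for distributed source coding [11] and private retrieval [12], in models without cache placement.

## V. Novel Converse Bounds and Coded Placement

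### A. Entropy Converse: Proof of Theorem 1

The case $\mu=1$ is trivial. Otherwise, enlarge every cache to exactly $\lceil Msr\rceil$ entries. The cached fraction tends to $\mu$ from above, and the bounds below are right-continuous in $\mu$. We may thus assume that every user caches exactly a fraction $\mu$ of the library. Write $\psi=\psi_K$.

*A bound for each order of the users.* Fix an order and label the users accordingly. Let user $k$ request $\mathbf P_k=\mathbf A_k^{\rm T}\mathbf B_k$, where the $2K$ factors are distinct library matrices. Let
$$Y_k=(Z_1,\dots,Z_k,\mathbf A_1,\mathbf B_1,\dots,\mathbf A_{k-1},\mathbf B_{k-1}).$$
Since $(X,Y_k)$ determines $\mathbf P_k$,
$$H(X\mid Y_k)=H(\mathbf P_k\mid Y_k)+H(X\mid Y_k,\mathbf P_k).$$
For $k<K$, the last term is at least $H(X\mid Y_{k+1})$. Hence $R\mathsf B\ge\sum_kH(\mathbf P_k\mid Y_k)$.

The placement is uncoded, so only the cached entries of $\mathbf A_k$ and $\mathbf B_k$ matter in the $k$-th term. Apply Lemma 1 and average over the choice of the $2K$ matrices, using (F3). This gives
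$$\frac{(2\bar a-1)R}{1-1/q}\ge\sum_{k=1}^K\varphi(u_k),\tag{11}$$
where $u_k$ is the fraction of the library cached by none of the first $k$ users.

*Averaging over orders.* Draw two independent uniform library entries. Let $\mathcal T,\mathcal T'$ be the sets of users that cache them, and put $x=|\mathcal T|$, $y=|\mathcal T'|$ and $z=|\mathcal T\cap\mathcal T'|$. Then $\mathbb Ex=t$ and $\mathbb E[z\mid\mathcal T]=\mu x$. For a random order, (F1) gives
$$\mathbb E\sum_ku_k=\mathbb E\psi(x),\qquad\mathbb E\sum_ku_k^2=\mathbb E\psi(x+y-z).$$
We have $u_k\le1-\mu$, and $\mathbb E\psi(x)\ge R_{\rm MAN}$ by (F2). This proves (4) with $1-\mu$ in place of $\theta$.

For the other value $\theta_0=\frac{\tau+1}{2\tau+1}$, use convexity twice:
$$\psi(x+y-z)\le\tfrac12\psi(2x-z)+\tfrac12\psi(2y-z),$$
$$\psi(2x-z)\le\tfrac zx\psi(x)+\big(1-\tfrac zx\big)\psi(2x)\qquad(x>0).$$
Taking expectations, and noting that $x=0$ forces $z=0$, we obtain
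$$\mathbb E\psi(x+y-z)\le\mathbb E[\mu\psi(x)+(1-\mu)\psi(2x)].$$
The mean of the right side of (11) is therefore at least $\mathbb E\,G(x)$, where
$$G(x)=(2\bar a-\mu)\psi(x)-(1-\mu)\psi(2x).$$

For integers $x\ge0$, the forward second difference of $\psi(2x)$ divided by that of $\psi(x)$ equals
$$\frac{4(x+1)(x+2)(x+3)}{(2x+1)(2x+3)(2x+5)}\le\frac85.$$
Since $2\bar a-\mu\ge2(1-\mu)$, the sequence $G$ is convex. For $x\ge\tau$ we also have $\psi(2x)+1\le\theta_0(\psi(x)+1)$. By (F2),
$$\mathbb E\,G(x)\ge\alpha G(\tau)+(1-\alpha)G(\tau+1)\ge(2\bar a-\theta_0)R_{\rm MAN}+(1-\theta_0)(1-\mu-\mu R_{\rm MAN}).$$
The last term is nonnegative by (1). This proves (4).

*The gap.* If $t\ge1$, then $\theta\le2/3$, and (5) follows from (2) and (4).

If $t<1$, then $\alpha=1-K\mu$ and
$$R_{\rm MAN}=\sum_{k=1}^K(1-k\mu)=K\alpha+\mu K(K-1)/2.$$
Since $u_k\ge1-k\mu$ and $\varphi$ increases on $[0,1]$, inequality (11) gives
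$$(2\bar a-1)R^\star_{\rm u}\ge2\bar aR_{\rm MAN}-Q,\qquad Q=\sum_{j=0}^{K-1}(\alpha+j\mu)^2.$$
Using $K\mu=1-\alpha$,
$$\begin{aligned}3Q&=3K\alpha^2+\mu K(K-1)\big(3\alpha+\mu(K-\tfrac12)\big)\\&\le3K\alpha^2+\mu K(K-1)(2\alpha+1)\le2R_{\rm MAN}+K\alpha^2.\end{aligned}$$
Hence
$$3\bar a\,(2\bar aR_{\rm MAN}-Q)\ge(3\bar a-1)(2\bar aR_{\rm MAN}-K\alpha^2).$$
The middle expression in (2) is at most $2\bar aR_{\rm MAN}-K\alpha^2$, so (5) holds in this case too.

Finally, let $K-1\le t<K$. Then $R_{\rm MAN}=1-\mu$, and the middle expression in (2) equals $\varphi(1-\mu)$. For $a\ge1$ this matches (4) and proves (6). ∎

### B. A Guessing Bound

Fix a scheme with uncoded placement and load $R$, where $a\le1$. Fix a set $\mathcal U$ of $b\le N/2$ users and a set $\Omega\subseteq[s]$ of at least $\omega s>0$ row indices.

Choose, independently and uniformly, a pair of distinct library matrices, a row $\rho\in\Omega$, and two columns $c,c'\in[r]$. Let $\mathcal T\subseteq\mathcal U$ be the set of users in $\mathcal U$ that cache entry $(\rho,c)$ of the first matrix. Define $\mathcal T'$ in the same way for entry $(\rho,c')$ of the second.

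**Lemma 2.** Let $h\ge0$, and let $n$ be a positive integer with $\lambda:=4na\le1$. Put
$$\gamma=1-\exp(-n\omega2^{-h}),\qquad\eta=n\log_q(r+1)/r^2.$$
Then
$$R\ge\gamma\,b\Pr\big[\mathcal T\cap\mathcal T'=\emptyset,\ |\mathcal T\cup\mathcal T'|\le h\big]-b\eta.\tag{12}$$
If $h=b$, then also
$$R\ge(1-\lambda)^b\,\gamma\;\mathbb E\psi_b(|\mathcal T\cap\mathcal T'|)-b\eta.\tag{13}$$

*Proof.* Order $\mathcal U$ and label its users $1,\dots,b$. Let user $j$ request $\mathbf A_j^{\rm T}\mathbf B_j$, where the $2b$ factors are distinct library matrices. Fix the other demands arbitrarily.

Some value of $X$ has probability at least $q^{-Rr^2}$. Let $f_j(Z_j)$ be the output of decoder $j$ when it is given this value. Define
$$\mathcal E_k=\{\mathbf A_j^{\rm T}\mathbf B_j=f_j(Z_j)\text{ for all }j\le k\},\qquad x_k=-r^{-2}\log_q\Pr[\mathcal E_k].$$
Then $x_0=0$, and $x_b\le R$ by correctness.

Fix $0\le k'<k\le b$. We bound $x_k$ in terms of $x_{k'}$. In Steps 1–4, the index $j$ ranges over $k'<j\le k$.

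*Step 1: Fourier expansion.* Let $\chi$ be a nontrivial additive character of $\mathbb F_q$, and let the $\mathbf C_j$ be independent and uniform on $\mathbb F_q^{r\times r}$. By orthogonality of characters, $\Pr[\mathcal E_k]=\mathbb E_{\mathbf C}\,\beta(\mathbf C)$, where
$$\beta(\mathbf C)=\mathbb E_{\mathbf W}\Big[\mathbb 1_{\mathcal E_{k'}}\prod_j\chi\big(\langle\mathbf C_j,\mathbf A_j^{\rm T}\mathbf B_j-f_j(Z_j)\rangle\big)\Big].$$
Clearly
$$|\beta(\mathbf C)|\le\Pr[\mathcal E_{k'}].\tag{14}$$

*Step 2: splitting the users.* For $\mathcal L\subseteq[k]$ and $\rho\in[s]$, let
$$\mathcal I_j(\rho,\mathcal L)=\{c:\text{no user in }[k]\setminus\mathcal L\text{ caches }\mathbf A_j(\rho,c)\},$$
$$\mathcal J_j(\rho,\mathcal L)=\{c':\text{no user in }\mathcal L\text{ caches }\mathbf B_j(\rho,c')\}.$$
Fix $\mathcal L$. Over all $j$ and $\rho$, collect these entries of the $\mathbf A_j$ into a vector $\mathbf v$, and these entries of the $\mathbf B_j$ into a vector $\mathbf w$. Condition on all other library entries.

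The caches of the users in $\mathcal L$ now depend only on $\mathbf v$, and those of the users in $[k]\setminus\mathcal L$ only on $\mathbf w$. The products requested by users $1,\dots,k'$ are constant. Furthermore,
$$\langle\mathbf C_j,\mathbf A_j^{\rm T}\mathbf B_j\rangle=\sum_{\rho,c,c'}\mathbf A_j(\rho,c)\,\mathbf C_j(c,c')\,\mathbf B_j(\rho,c').$$
The integrand of $\beta$ therefore has the form $F(\mathbf v)F'(\mathbf w)\chi(\mathbf v^{\rm T}\mathbf Q\mathbf w)$ with $|F|,|F'|\le1$. Here $\mathbf Q$ is block diagonal, with one block $\mathbf C_j[\mathcal I_j(\rho,\mathcal L),\mathcal J_j(\rho,\mathcal L)]$ for each pair $(j,\rho)$.

Let $\mathbf w'$ be an independent copy of $\mathbf w$. By the Cauchy–Schwarz inequality,
$$\big|\mathbb E\,F(\mathbf v)F'(\mathbf w)\chi(\mathbf v^{\rm T}\mathbf Q\mathbf w)\big|^2\le\mathbb E_{\mathbf v}\big|\mathbb E_{\mathbf w}F'(\mathbf w)\chi(\mathbf v^{\rm T}\mathbf Q\mathbf w)\big|^2\le\Pr[\mathbf Q\mathbf w=\mathbf Q\mathbf w']=q^{-\operatorname{rank}\mathbf Q}.$$
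The matrix $\mathbf Q$ does not depend on the conditioning. Thus $|\beta(\mathbf C)|\le q^{-\operatorname{rank}(\mathbf Q)/2}$ for every $\mathcal L$. Taking the geometric mean over $\mathcal L$ gives
$$|\beta(\mathbf C)|\le q^{-\frac s2\sum_j\Delta_j(\mathbf C_j)},\qquad\Delta_j(\mathbf C_j)=\mathbb E_{\rho,\mathcal L}\operatorname{rank}\mathbf C_j[\mathcal I_j(\rho,\mathcal L),\mathcal J_j(\rho,\mathcal L)],\tag{15}$$
where $\rho$ is uniform on all of $[s]$ and $\mathcal L$ is a uniform subset of $[k]$.

Raise (14) to the power $1-\lambda$ and (15) to the power $\lambda$, and multiply. Since $\lambda s/2=2nr$,
$$\Pr[\mathcal E_k]\le\Pr[\mathcal E_{k'}]^{1-\lambda}\prod_j\mathbb E_{\mathbf C_j}q^{-2nr\Delta_j(\mathbf C_j)}.\tag{16}$$

*Step 3: counting low-rank matrices.* Consider any $n$ rectangles $\mathcal I^l\times\mathcal J^l\subseteq[r]^2$, $l\in[n]$, with union $\mathcal V$. The restriction of $\mathbf C_j$ to $\mathcal V$ is uniform on $q^{|\mathcal V|}$ values, and it is determined by the $n$ corresponding sub-matrices. Each rectangle supports at most $q^{2rd}$ matrices of rank $d$, by rank factorization. Hence
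$$\mathbb E_{\mathbf C_j}q^{-2r\sum_l\operatorname{rank}\mathbf C_j[\mathcal I^l,\mathcal J^l]}\le q^{-|\mathcal V|}(r+1)^n.$$

Now let the rectangles be $\mathcal I_j(\rho,\mathcal L)\times\mathcal J_j(\rho,\mathcal L)$ for $n$ independent draws of $(\rho,\mathcal L)$, and call their union $\mathcal V_j$. The sum of the $n$ ranks has mean $n\Delta_j(\mathbf C_j)$. Hölder's inequality, with the probabilities of the draws as weights, gives
$$\mathbb E_{\mathbf C_j}q^{-2nr\Delta_j(\mathbf C_j)}\le q^{-\mathbb E|\mathcal V_j|}(r+1)^n.\tag{17}$$

*Step 4: the size of the union.* Let $\mathcal S,\mathcal S'$ be the sets of users in $[k]$ that cache $\mathbf A_j(\rho,c)$ and $\mathbf B_j(\rho,c')$, respectively. The rectangle of $(\rho,\mathcal L)$ contains $(c,c')$ exactly when $\mathcal S\subseteq\mathcal L$ and $\mathcal S'\cap\mathcal L=\emptyset$. If $\mathcal S$ and $\mathcal S'$ are disjoint, this has probability $2^{-|\mathcal S\cup\mathcal S'|}$ over $\mathcal L$.

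Let $z(c,c')$ be the fraction of rows in $\Omega$ for which $\mathcal S\cap\mathcal S'=\emptyset$ and $|\mathcal S\cup\mathcal S'|\le h$. Then
$$\Pr[(c,c')\in\mathcal V_j]\ge1-\exp\big(-n\omega2^{-h}z(c,c')\big)\ge\gamma\,z(c,c'),$$
where the second inequality follows from concavity. Let $e_{j,k}$ be the average of $z$ over $[r]^2$. Combining this with (16) and (17),
$$x_k\ge(1-\lambda)x_{k'}+\sum_{k'<j\le k}(\gamma e_{j,k}-\eta).\tag{18}$$

*Step 5: averaging.* Take $(k',k)=(0,b)$ in (18) and average over the choice of the $2b$ distinct matrices. This gives (12).

Alternatively, iterate (18) with $k'=k-1$ to get
$$R\ge(1-\lambda)^b\gamma\sum_{k=1}^be_{k,k}-b\eta.$$
Average over the matrices and over the order of $\mathcal U$. When $h=b$, the mean of $e_{k,k}$ is the probability that the first $k$ users avoid $\mathcal T\cap\mathcal T'$. Now (F1) gives (13). ∎

To apply the lemma, let $p_k(\rho)$ be the fraction of the $Nr$ library entries with row index $\rho$ that user $k$ caches. Its average over $\rho\in[s]$ is at most $\mu$. By (F3) and the union bound,
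$$\mathbb E\big[|\mathcal T\cap\mathcal T'|\ \big|\ \rho\big]\le\sum_{k\in\mathcal U}p_k(\rho)^2,\qquad\mathbb E\big[|\mathcal T\cup\mathcal T'|\ \big|\ \rho\big]\le2\sum_{k\in\mathcal U}p_k(\rho).\tag{19}$$
In both applications below, $n$ does not depend on $s$ or $q$, so $\eta\to0$.

### C. Tall Matrices: Proof of Theorem 2

Let $\epsilon=4(16^ba)^{1/3}$. We must prove $R^\star_{\rm u}\ge(1-4\epsilon)\psi_b(b\mu^2)$, so we may assume $\epsilon<1/4$.

If $b(1-\mu^2)<1$, then $\psi_b(b\mu^2)\le1-\mu^2$. Theorem 1 applied to a single user gives $R^\star_{\rm u}\ge1-\mu^2$, which suffices. Assume from now on that $b(1-\mu^2)\ge1$.

*Selecting rows and users.* Consider users $1,\dots,2b$ and put $\nu=\mu\sqrt{1+\epsilon/b}$. By Markov's inequality, the rows with $\frac1{2b}\sum_{k\le2b}p_k(\rho)\le\nu$ make up a fraction at least
$$1-(1+\epsilon/b)^{-1/2}\ge\epsilon/(4b).$$
(If $\mu=0$, all rows qualify.)

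For such a row, select the $b$ users with the smallest $p_k(\rho)$. Let $\bar p$ be the mean and $\hat p$ the maximum of their values. The other $b$ users have values at least $\hat p$, so $(\bar p+\hat p)/2\le\nu$. The selected users therefore satisfy
$$\sum p_k(\rho)^2\le b\,\bar p\,\hat p\le b\nu^2\le b\mu^2+\epsilon.$$

There are at most $4^b$ possible selections. Hence one set $\mathcal U$ is selected on a set $\Omega$ of at least $\omega s$ rows, where $\omega=\epsilon/(4b\,4^b)$. By (19), Jensen's inequality and $b(1-\mu^2)\ge1$,
$$\mathbb E\psi_b(|\mathcal T\cap\mathcal T'|)\ge\frac{b(1-\mu^2)-\epsilon}{1+b\mu^2+\epsilon}\ge(1-\epsilon)^2\psi_b(b\mu^2).$$

*Choosing the parameters.* Take $h=b$ and $n=\lceil4b\,8^b/\epsilon^2\rceil$. Then $\gamma\ge1-e^{-1/\epsilon}\ge1-\epsilon$. Since $b^2\le2^{b+1}$,
$$b\lambda=4bna\le\frac{32\,b^28^ba}{\epsilon^2}\le\frac{64\cdot16^ba}{\epsilon^2}=\epsilon.$$
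Thus $\lambda\le1$ and $(1-\lambda)^b\ge1-\epsilon$. Inequality (13) gives $R^\star_{\rm u}\ge(1-\epsilon)^4\psi_b(b\mu^2)$, which implies (7). ∎

### D. Dependence on the Shape: Proof of Theorem 3

The upper bound follows from $R_{\rm row}\le2(1-\mu)/(a\mu)$, by (1) and (2), and from
$$R_{\rm col}\le D(K,\mu^2)\le(1-\mu^2)\min(K,\mu^{-2}),$$
whose first inequality is proved in Appendix B.

For the lower bound, let $\Lambda$ be the minimum on the left of (10). Put $b=\lfloor\Lambda/128\rfloor$ and $\kappa=b\mu$.

If $\kappa<1$, then $\Lambda\le256\min(K,1/\mu)$. By (4) and (1), $R^\star_{\rm u}\ge\frac{1-\mu}2\min(K,1/\mu)$, which suffices.

Suppose $\kappa\ge1$, so that $b\ge\Lambda/256$. At least half of the rows satisfy $\frac1K\sum_kp_k(\rho)\le2\mu$. Fix such a row and call user $k$ *heavy* if $p_k(\rho)>1/(16\kappa)$. The fraction $\delta$ of heavy users satisfies $\delta\le32\kappa\mu=32b\mu^2\le1/4$.

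Since $b\le K/2$, a uniform $b$-subset $\mathcal U$ of the users contains no heavy user with probability at least
$$(1-2\delta)^b\ge2^{-4\delta b}\ge2^{-128\kappa^2}.$$
Given this event, $\sum_{k\in\mathcal U}p_k(\rho)$ has mean at most $2\kappa$, so it is at most $4\kappa$ with probability at least $1/2$.

By averaging, there are a set $\mathcal U$ and a set $\Omega$ of at least $\omega s$ rows, with $\omega=2^{-128\kappa^2-2}$, such that
$$\sum_{k\in\mathcal U}p_k(\rho)\le4\kappa\quad\text{and}\quad\sum_{k\in\mathcal U}p_k(\rho)^2\le\tfrac14\qquad\text{for all }\rho\in\Omega.$$
Take $h=32\kappa$. By (19) and Markov's inequality, the probability in (12) is at least $1/2$.

The definition of $\Lambda$ gives $\log_2(2/a)\ge128^2\kappa^2$. Hence $n=\lfloor1/(4a)\rfloor$ satisfies $n\omega2^{-h}\ge1$, and $\gamma>1/2$. By (12), $R^\star_{\rm u}\ge b/4\ge\Lambda/1024$. ∎

### E. Arbitrary Placement: Proof of Theorem 4

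We use two results on single file retrieval with $K$ users, $n$ independent uniform files of equal size, and caches holding a fraction $x$ of the library.

- *Achievability* [3]. Split each file into subfiles indexed by $\mathcal T\subseteq[K]$, of relative size $x^{|\mathcal T|}(1-x)^{K-|\mathcal T|}$, and let the users in $\mathcal T$ cache subfile $\mathcal T$. Every demand can then be served without error by sending at most $D(\min(K,n),x)$ files.
- *Converse* [4, Remark 3 and Section IV-A]. Every scheme, with any placement, has worst-case load at least $D(\min(K,n),x)/2.00884$ files.

*Reducing the library.* If $\mathbf O^{\rm T}\mathbf O=\mathbf I_s$, replacing every $\mathbf W_i$ by $\mathbf O\mathbf W_i$ changes no product. We count the orbits of this group on $\mathbb F_q^{s\times r}$ for odd $q$. This is enough because $R^\star$ is a limit inferior.

Witt's theorem [14, Chapter III] states that, in odd characteristic, a bijective isometry between two subspaces of a nondegenerate quadratic space extends to the whole space. If $\mathbf V$ and $\mathbf V'$ have the same kernel and $\mathbf V^{\rm T}\mathbf V=\mathbf V'^{\rm T}\mathbf V'$, then $\mathbf V\mathbf x\mapsto\mathbf V'\mathbf x$ is such an isometry. The two matrices therefore lie in the same orbit.

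For rank $d$, there are at most $2^rq^{d(r-d)}$ kernels. For each kernel there are at most $q^{d(d+1)/2}$ symmetric forms on the quotient. The total exponent increases with $d$ for $d\le s\le r$, so the number of orbits is at most
$$(s+1)\,2^r\,q^{\,rs-s(s-1)/2}.$$
An orbit is thus described by $(1-\frac1{2a})sr+o(s^2)$ symbols.

Fix one representative of each orbit. The server chooses $\mathbf O$ so that $\mathbf O\mathbf W_1$ is a representative. The reduced library consists of the orbit index of $\mathbf W_1$ and the matrices $\mathbf O\mathbf W_2,\dots,\mathbf O\mathbf W_N$. These $N$ files have total length $M_0sr+o(s^2)$, and each requested product is a function of at most two of them.

*Placement and delivery phases.* Let $J=\min(K,N)$ and $\zeta=M/M_0$. The server uses the better of two options.

1. All users cache the same $Msr$ symbols of the reduced library, and the server sends the rest. This costs $(M_0-M)sr+o(s^2)$ symbols for $M<M_0$. It also shows that $R^\star=0$ for $M\ge M_0$.
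2. The users cache the reduced library as in [3] with $x=\zeta$, and the delivery of [3] is run once for each of the two factors. During delivery, subfiles of the shorter first file are padded with zeros. This costs at most $2D(J,\zeta)sr+o(s^2)$ symbols.

Since $sr/\mathsf B=a/(2a-1)$, the load $R_{\rm orth}$ is achievable.

*First converse.* Put $L=R^\star(2a-1)/a$, and let $\mathbf w_1,\dots,\mathbf w_{Nr}$ be the columns of the library in order. Consider $N$ deliveries in which user 1 requests $\mathbf W_1^{\rm T}\mathbf W_1,\dots,\mathbf W_1^{\rm T}\mathbf W_N$. Together with $Z_1$, they determine the vector
$$(\mathbf w_i^{\rm T}\mathbf w_j)_{i\le\min(j-1,s)}\qquad\text{for every }j\in[Nr].$$
Given $\mathbf w_1,\dots,\mathbf w_{j-1}$, the entropy of this vector is the expected rank of the first $\min(j-1,s)$ columns, which is at least $(1-1/q)\min(j-1,s)$. The chain rule gives
$$Msr+NR\mathsf B\ge(1-1/q)\big(Nrs-s(s+1)/2\big).$$
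In the limit,
$$L\ge(M_0-M)/N.\tag{20}$$
Hence $R^\star>0$ and $R_{\rm orth}\le NR^\star$ for $M<M_0$.

*Second converse.* Let $N\ge3$. If $\zeta\ge1/2$, then (20) gives
$$2D(J,\zeta)\le4(1-\zeta)\le\frac{4N}{M_0}L\le\frac{4N}{N-2}L.$$

If $\zeta<1/2$, put $\zeta'=\zeta N/(N-1)$ and $J'=\min(K,N-1)$. Restrict any scheme to libraries with $\mathbf W_1=[\mathbf I_s,\mathbf 0]$. Then $\mathbf W_1^{\rm T}\mathbf W_i$ reveals $\mathbf W_i$, so we obtain a single file retrieval scheme for $N-1$ files with cache size $M\le\zeta'(N-1)$. Therefore
$$D(J',\zeta')\le2.00884\,L.$$

Bernoulli's inequality gives $1-\zeta'\le(1-\zeta)^{N/(N-1)}$. Since $J'N/(N-1)\ge J$, it follows that $(1-\zeta')^{J'}\le(1-\zeta)^J$. Using $D(J,x)=\frac{1-x}x(1-(1-x)^J)$, we get
$$D(J,\zeta)\le\frac N{N-1}\cdot\frac{1-\zeta}{1-\zeta'}\,D(J',\zeta')\le\frac N{N-2}\,D(J',\zeta'),$$
where the case $\zeta=0$ follows by continuity.

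In both cases $R_{\rm orth}\le\frac{4.02N}{N-2}R^\star$. This factor is below $6$ for $N\ge7$, and the factor $N$ covers $N\le6$. ∎

## VI. Conclusions

For fat matrices, uncoded placement and $N\ge2K$, the row-partition scheme is within a factor of $3a/(3a-1)$ of the optimum. For fat matrices with no other restriction, removing the orthogonal symmetry of the library gives a scheme within a factor of $6$. For tall matrices under uncoded placement, the optimal load tends to $1/\mu^2-1$ as $a\to0$ and $\min(K,N)\to\infty$.

Two questions remain open. Under uncoded placement, the bounds in (10) do not match when $a$ is small but $\log_2(2/a)$ is much less than $\min(K\mu,1/\mu)^2$. Under arbitrary placement, we have not determined the order of the load for small $a$, a question that Remark 2 links to the rank of matrix multiplication.

## Appendix A: Proof of Lemma 1

Call an entry *hidden* if it is not in $Z$. Let $n_c$ be the number of hidden entries in column $c$ of $\mathbf A$, and $n'_{c'}$ the number in column $c'$ of $\mathbf B$. Fix permutations $\sigma,\sigma'$ of $[r]$. Expand $H(\mathbf A^{\rm T}\mathbf B\mid Z)$ by the chain rule, taking the entries $(c,c')$ in the lexicographic order of $(\sigma(c),\sigma'(c'))$.

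Suppose $\sigma'(c')\le n_c$. Condition further on everything except the hidden entries of column $c$ of $\mathbf A$. The only earlier product entries that can still vary are the $\sigma'(c')-1$ entries in row $c$. These entries and entry $(c,c')$ are affine functions of $n_c$ uniform symbols. Their coefficient vectors are restrictions of distinct columns of $\mathbf B$, so they are independent and uniform on $\mathbb F_q^{n_c}$.

With probability at least $1-q^{\sigma'(c')-1-n_c}\ge1-1/q$, the last coefficient vector lies outside the span of the earlier ones. In that event entry $(c,c')$ is conditionally uniform. It therefore contributes at least $1-1/q$ to the chain rule.

The same holds if $\sigma(c)\le n'_{c'}$. In this case we leave free the hidden entries of column $c'$ of $\mathbf B$, on which only $\sigma(c)-1$ earlier product entries depend.

For independent uniform $\sigma,\sigma'$, the expected number of pairs $(c,c')$ that satisfy at least one of the two conditions is
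$$r^2\big(1-(1-v)(1-v')\big),\qquad v=\frac1r\sum_c\min\Big(1,\frac{n_c}r\Big),$$
with $v'$ defined likewise. Since $n_c\le s$, we have $\min(1,n_c/r)\ge\frac mr\cdot\frac{n_c}s$. Hence $v\ge um/r$ and $v'\ge u'm/r$. The expected number is nondecreasing in $v,v'\in[0,1]$, so it is at least $mr(u+u')-m^2uu'$. Since $r=\bar am$, the lemma follows. ∎

## Appendix B: Proof of Corollary 1

Let $\mathcal T,\mathcal T'$ be as in (3). Let $\hat{\mathcal T},\hat{\mathcal T}'$ be independent sets, each containing every user independently with probability $\mu$.

A uniform $x$-subset of $[K]$ avoids a fixed set $\mathcal S$ with probability $\binom{K-x}{|\mathcal S|}/\binom K{|\mathcal S|}$, which is a convex sequence in $x$. By (F2),
$$\Pr[\mathcal T\cap\mathcal S=\emptyset]\le\Pr[\hat{\mathcal T}\cap\mathcal S=\emptyset].$$
Apply this first to $\mathcal T$ and then to $\mathcal T'$. With (F1) and symmetry among the users, we obtain
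$$R_{\rm col}=\sum_{k=1}^K\Pr\big[\mathcal T\cap\mathcal T'\cap[k]=\emptyset\big]\le D(K,\mu^2)\le\frac1{\mu^2}-1.$$

For each fixed $b$, Theorem 2 shows that the limit inferior in (8) is at least $b(1-\mu^2)/(1+b\mu^2)$. Letting $b\to\infty$ proves (8).

For (9), put $x=\mu^2$, $y=1-x$ and $\ell=(K-1)/2$. Summing $y^k+y^{K-k}\le1+y^K$ over $k\in[K-1]$ gives $\sum_{k=1}^{K-1}y^k\le\ell(1+y^K)$. This is equivalent to $(1+\ell x)\sum_{k=0}^{K-1}y^k\le K$. Hence
$$R_{\rm col}\le D(K,x)\le(1-x)\min\Big\{\frac K{1+\ell x},\ \frac1x\Big\}.$$
If $4^{K+6}a\ge1$, then (9) is trivial. Otherwise, Theorem 2 with $b=\lfloor K/2\rfloor\ge\ell$ gives
$$R^\star_{\rm u}\ge\Big(1-(4^{K+6}a)^{1/3}\Big)\frac{\ell(1-x)}{1+\ell x}.$$
Comparing the last two displays proves (9). ∎
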